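# Saturated Softmax, Heavy-Tailed Values: Exact Step-Size Phases of Finite-Token Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

On long Gaussian prompts, softmax attention trains like linear attention for any fixed number of steps. We determine what happens when the prompt length is fixed and training continues forever. For the projected finite-token softmax map of Balasubramanian (2026), we classify the almost-sure behavior for every initialization, every batch size, every prompt length $N\ge3$, and all but finitely many step sizes. There are four phases. At small steps, attention collapses onto one token and the score grows like $k^{1/4}$, with an explicit constant. In a window of larger steps, collapse is always reversed and the trajectory is dense in the plane. Beyond the window, attention collapses again, now with infinitely many sign changes and a growth exponent that varies with the step size. At still larger steps, the value weight diverges exponentially. The thresholds depend only on the prompt length and the batch size, and all are asymptotic to $1/\log N$. We also show that in covariate dimension at least two, leakage out of the projected sector prevents small-step collapse.

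## 1 Introduction

Growing attention logits and vanishing attention entropy are familiar symptoms of unstable transformer training (Zhai et al., 2023; Wortsman et al., 2024). Linear attention is convenient for studying large steps, but it cannot saturate. A softmax over finitely many tokens does saturate, and its score gradient then nearly vanishes. Whether training recovers from such a state is a long-horizon question.

Balasubramanian (2026) reduces softmax in-context regression on a rank-one sector to a random map of two scalars, a value weight and an attention score. With infinitely many tokens this becomes the two-factor map $\Phi_\mu$, whose bounded region is an ellipse (see also Liang and Montúfar, 2026). That paper computes the probability that token noise crosses the ellipse in one step, and it proves shadowing over fixed horizons. Here we ask: *once a finite-token softmax saturates, does constant-step training ever bring it back, and how does the answer depend on the step size?*

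The answer is not monotone in the step size. A saturated score moves only when the two leading tokens of a prompt nearly tie. Between ties, the value weight runs least-squares SGD on the winning token and approaches a stationary law with a power tail. The score responds to three features of this law. Its mean sharpens attention. Its variance softens attention. Its tail, when heavy enough, throws the score past zero to a larger magnitude of the opposite sign. Each effect dominates in its own range of step sizes.

The closest work concerns deterministic dynamics. Boursier and Boyer (2026) show that population gradient flow on long prompts reaches nearly the infinite-prompt risk. Corollary 3 shows that, in the present model, constant-step SGD ends at a risk of much larger order than the optimum. Varre et al. (2026) prove that gradient flow polarizes a value–softmax model. Le et al. (2026) obtain $t^{1/4}$ growth of the attention scale in threshold estimation. Liu et al. (2026) derive $t^{1/3}$ growth toward a peaked teacher by expanding in the gap between the top two logits, an expansion we also use. In the last two settings the task calls for hard attention. Here it does not, and the step size decides whether hard attention appears.

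Our tools come from two sources. Power tails of random affine recursions are due to Kesten (1973) and Goldie (1991), and were applied to SGD by Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021). Power test functions for chains with vanishing drift go back to Lamperti (1960), and Ghosh et al. (2023) apply that theory to SGD. Transience by overshoot, with its cotangent criterion, is known for oscillating random walks (Kemperman, 1974; Menshikov et al., 2018). There the jump law is prescribed. In our problem it is generated by a second trained parameter, which itself depends on the score. Our **contributions** are as follows.

- Section 2 defines the critical step sizes and locates them at $(1+o(1))/\log N$ (Proposition 1).
- Section 3 gives the almost-sure phase diagram with growth rates (Theorem 2) and the risk incurred by collapse (Corollary 3).
- Section 4 states the drift estimate behind the diagram (Proposition 5). It holds even when the stationary value weight has no mean.
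- Section 5 shows that projected and ambient training have opposite small-step fates in dimension at least two (Proposition 6).

All proofs are in the appendices.

## 2 Finite-token softmax dynamics

Fix a prompt length $N\ge3$, a batch size $m\ge1$, a target $y>0$, a query norm $c>0$ and a step size $\eta>0$. Each step draws fresh independent standard Gaussian labels $Z_{ij}$, for $i\le m$ and $j\le N$. At score $s$, set

$$
\pi_{ij}=\frac{e^{sZ_{ij}}}{\sum_l e^{sZ_{il}}},\qquad
\widehat m_i=\sum_j\pi_{ij}Z_{ij},\qquad
\widehat v_i=\sum_{j<l}\pi_{ij}\pi_{il}(Z_{ij}-Z_{il})^2 .
$$

With value weight $a$, prompt $i$ has loss $\frac12(a\widehat m_i-y)^2$. One step is

$$
a^+=a-\frac\eta m\sum_i(a\widehat m_i-y)\widehat m_i,\qquad
s^+=s-\kappa\sum_i a(a\widehat m_i-y)\widehat v_i,\qquad \kappa=\frac{\eta c^2}{m}. \tag{1}
$$

In the coordinates $A=\sqrt\eta\,ca$, $B=\sqrt\eta\,s$, $\mu=\eta cy$, this is the batch-averaged projected map of Balasubramanian (2026, Section 5), with $\eta=\eta_{\rm sm}$. For one-dimensional covariates nothing leaks out of the sector, so (1) is ambient SGD itself.

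We say that attention *collapses* if $|s_k|\to\infty$. The largest attention weight on a fresh prompt then tends to one in probability.

### 2.1 The hardmax value recursion

Let $M_i=\max_jZ_{ij}$ and $\omega_p=\mathbb EM_1^p$. At $s=+\infty$, the value update becomes

$$
\bar a^+=X\bar a+Y,\qquad X=1-\frac\eta m\sum_iM_i^2,\qquad Y=\frac{\eta y}m\sum_iM_i. \tag{2}
$$

Put $\lambda(\eta)=\mathbb E\log|X|$. If $\lambda<0$, convexity gives a unique *tail index* $\theta=\theta(\eta)>0$ with $\mathbb E|X|^\theta=1$, and $\mathbb E|X|^p<1$ for $0<p<\theta$.

Here $X$ and $Y$ have all positive moments, $\log|X|$ is non-arithmetic, and no point is almost surely fixed by (2). Under these hypotheses, Goldie (1991, Theorem 4.1) shows that (2) has a unique stationary law, and that a variable $\bar a$ with this law satisfies

$$
\Pr(|\bar a|>t)\sim Kt^{-\theta},\qquad 0<K<\infty. \tag{3}
$$

Let $\Omega=\omega_4+(m-1)\omega_2^2$ and $J=\mathbb E(\omega_2M_1-\omega_1M_1^2)^2$. Then $\mathbb EX^2<1$ exactly when $\eta<2m\omega_2/\Omega$. In that range, taking two moments in (2) gives

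$$
\mathbb E\bar a=\frac{y\omega_1}{\omega_2},\qquad
V:=\operatorname{Var}\bar a=\frac{\eta y^2J}{\omega_2^2(2m\omega_2-\eta\Omega)}.
$$

### 2.2 Near ties and critical step sizes

Let $\varphi$ and $\Phi_{\rm G}$ be the Gaussian density and distribution function. Ties for first place at level $z$ have intensity

$$
w(z)=N(N-1)\varphi(z)^2\Phi_{\rm G}(z)^{N-2}.
$$

Integration by parts gives $\int w=\omega_1$ and $\int zw=\omega_2-1$. The latter is positive because $w(z)>w(-z)$ for $z>0$.

The first threshold is the step size $\eta_-$ at which

$$
\Delta:=\omega_1y\,\mathbb E\bar a-(\omega_2-1)\mathbb E\bar a^2
=\frac{y^2\omega_1^2}{\omega_2^2}-(\omega_2-1)V
$$

changes from positive to negative. Explicitly,

$$
\eta_-=\frac{2m\omega_2}{\Omega+(\omega_2-1)J/\omega_1^2}.
$$

For the second threshold, define

$$
I_\pm(\theta)=\int_0^\infty z^{\theta/2}w(\pm z)\,dz,\qquad
\Gamma(\theta)=\cos\frac{\pi\theta}2+\frac{I_-(\theta)}{I_+(\theta)}.
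$$

**Proposition 1 (Critical step sizes).**

(a) *The function $\Gamma$ is strictly decreasing on $(0,2]$ and has a zero $\theta_*\in(1,2)$. The equation $\mathbb E|X|^{\theta_*}=1$ has a unique positive solution $\eta=\eta_+$, and $0<\eta_-<2m\omega_2/\Omega<\eta_+$.*

(b) *The function $\lambda$ is real analytic on $(0,\infty)$, negative on $(0,\eta_+]$, and positive for large $\eta$. In particular, it has finitely many zeros.*

(c) *For fixed $m$ and $N\to\infty$, the numbers $\eta_-$, $\eta_+$ and all zeros of $\lambda$ equal $(1+o(1))/\log N$.*

## 3 Collapse, recovery, and divergence

**Theorem 2 (Almost-sure phase diagram).** *For every initialization $(a_0,s_0)\in\mathbb R^2$, the following hold almost surely.*

(i) ***Slow collapse.*** *If $\eta<\eta_-$, the sign of $s_k$ is eventually constant and*

$$
\frac{s_k^4}{k}\longrightarrow\frac{2\pi^2}{3}\,\eta c^2\Delta>0 .
$$

(ii) ***Recovery.*** *If $\eta_-<\eta<\eta_+$, then $(a_k,s_k)$ visits every nonempty open subset of $\mathbb R^2$ infinitely often.*

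(iii) ***Oscillating collapse.*** *If $\eta>\eta_+$ and $\lambda(\eta)<0$, then $s_k$ changes sign infinitely often and*

$$
\frac{\log|s_k|}{\log k}\longrightarrow\frac{2}{2+3\theta(\eta)} .
$$

(iv) ***Divergence.*** *If $\lambda(\eta)>0$, then $|s_k|\to\infty$ and $k^{-1}\log|a_k|\to\lambda(\eta)$.*

*In (i)–(iii), $\sup_k\mathbb E|a_k|^p<\infty$ for every $0<p<\theta$.*

By Proposition 1, all four phases occur for every $N$ and $m$, and only finitely many step sizes are left out. Increasing the step size through $\eta_-$ therefore cures collapse.

**Independence from the ellipse.** No threshold involves $c$ or $y$. Each phase thus occurs at every value of $\mu$, the only parameter of the population map. Since $c$ enters (1) only through the score step, a separate constant learning rate for the score does not change the phase either.

**Long prompts.** For large $N$, the two middle phases lie in a relatively narrow transition region around $\eta\log N=1$. At fixed $\eta$ and $m$, every sufficiently long prompt length gives almost-sure divergence. Longer prompts thus improve finite-horizon shadowing while driving the largest non-divergent step size to zero.

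Let $\mathcal R(a,s)=\frac12\mathbb E(a\widehat m_1-y)^2$ be the finite-token risk.

**Corollary 3 (Cost of slow collapse).** *If $\eta<\eta_-$, then almost surely*

$$
\frac1k\sum_{j<k}\mathcal R(a_j,s_j)\longrightarrow
\frac{y^2}2\Big(1-\frac{\omega_1^2}{\omega_2}\Big)+\frac{\omega_2V}2 .
$$

*The first term is asymptotic to $\pi^2y^2/(48\log^2N)$ as $N\to\infty$.*

By comparison, the fluctuation estimate of Balasubramanian (2026, Section 5) gives $\mathcal R(y,1)=O(1/N)$. Small-step SGD eventually abandons this much better state even when initialized there, and no finite batch size prevents it.

## 4 Drift of a saturated score

Write $\langle t\rangle=\max\{1,|t|\}$ and $b=\pi^2\eta c^2/6$, and let $\mathcal F_k$ be the history up to time $k$. At a large score $s>0$, a near tie has probability of order $1/s$ and moves the score by order $\langle a\rangle^2/s^2$. Lemma 7 below gives, for $s\ge1$,

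$$
\mathbb E[s^+-s]=\frac b{s^3}\big[\omega_1ya-(\omega_2-1)a^2\big]+O\big(\langle a\rangle^2s^{-4}\big). \tag{4}
$$

Averaging the bracket over $\bar a$ gives $\Delta$. When $\theta<2$, this average is $-\infty$, and the motion is dominated by ties at which $a^2$ is of order $s^3$. These occur at rate $s^{-1-3\theta/2}$ and can overshoot the origin. To treat both regimes together, we first control the value weight without assuming saturation.

**Lemma 4 (Value control at every score).** *Let $p>-1/4$ satisfy $\mathbb E|X|^p<1$. There are $R\ge1$, $\gamma<1$ and a function $U$ with $\langle a\rangle^p\le U(a,s)\le C\langle a\rangle^p$ such that*

$$
\mathbb EU(a^+,s^+)\le\gamma U(a,s)\qquad\text{whenever }|a|>R .
$$

*If $p>0$, then $\mathbb E[\langle a_k\rangle^p\mid\mathcal F_j]\le C\langle a_j\rangle^p$ for all $k\ge j$.*

Now assume $\lambda<0$ and fix

$$
\rho=\min\{1,\theta/2\},\qquad D=1+3\rho,\qquad r=0.999\rho,\qquad q_0=r/200 .
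$$

Take $R$ from Lemma 4 with $p=2r$. A *block* started at a state with $|a_0|\le R$ runs until

$$
\tau=\inf\{k\ge n:|a_k|\le R\},\qquad n=\big\lceil5\langle s_0\rangle^{1/100}\big\rceil .
$$

It is long enough for the value weight to mix and short enough that two ties are unlikely.

**Proposition 5 (Block drift).** *Let $\lambda<0$ and $0<|q|\le q_0$. As $S=|s_0|\to\infty$, uniformly over $|a_0|\le R$,*

$$
\frac{\mathbb E\langle s_\tau\rangle^q-S^q}{nS^{q-D}}\longrightarrow\Xi(q).
$$

*If $\theta>2$, then $\Xi(q)=qb\Delta$. If $\theta=2$, then $\Xi(q)=-\operatorname{sgn}(q)\infty$. If $\theta<2$, then for a constant $K_1>0$ independent of $q$,*

$$
\Xi(q)=K_1\int_0^\infty\Big[I_+(\theta)\big(|1-t|^q-1\big)+I_-(\theta)\big((1+t)^q-1\big)\Big]\frac{dt}{t^{1+\rho}} .
$$

*In the last case, $\lim_{q\to0}\Xi(q)/q$ is a positive multiple of $\Gamma(\theta)$.*

## 5 Ambient leakage on an infinite horizon

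Now remove the projection in covariate dimension $d\ge2$. On their $d$-dimensional support, the tokens $z_{ij}$ have law $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $a\in\mathbb R^d$ be the value row and $s\in\mathbb R^d$ the key–query matrix applied to the fixed query, both restricted to this support.

Write $\widehat M_i$ and $\widehat C_i$ for the mean and covariance of prompt $i$ under weights proportional to $e^{s^\top z_{ij}}$. With $\varepsilon_i=a^\top\widehat M_i-y$, ambient step size $\eta$ and $\kappa=\eta c^2/m$, SGD is

$$
a^+=a-\frac\eta m\sum_i\varepsilon_i\widehat M_i,\qquad
s^+=s-\kappa\sum_i\varepsilon_i\widehat C_ia. \tag{5}
$$

**Proposition 6 (Leakage prevents small-step collapse).** *Let $d\ge2$ and fix $\Sigma,N,m,c,y$. For every sufficiently small $\eta$, there is a compact set that the chain (5) hits in finite expected time from every state. In particular, attention almost surely does not collapse.*

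The leakage in one step is only of order $N^{-1/2}$ on bounded states, yet it reverses Theorem 2(i). Noise keeps the value row slightly misaligned with the score. The misaligned component reads token noise, which softer attention averages out. The resulting inward force has order $|s|^{-2}$ and dominates the outward force of order $|s|^{-3}$ in (4).

## 6 Discussion

The long-run behavior of the finite-token map is decided by the hardmax recursion (2), which does not appear in the population limit. The first two moments of its stationary law set $\eta_-$, its tail index sets $\eta_+$, and its Lyapunov exponent marks divergence.

The results have several limits. We do not classify $\eta=\eta_\pm$ or the zeros of $\lambda$, and we do not prove that $\lambda$ has only one zero. The query and target are fixed. The proof uses the full support of Gaussian labels and does not bound the time to first saturation, which can be very long for small steps or large batches. For unprojected training in dimension $d\ge2$, only small steps are settled.

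## Appendix A. Basic estimates and critical step sizes

Constants $C<\infty$ and $\gamma<1$ may change between lines. They may depend on the model parameters and on fixed exponents, but not on the state. The transition law is invariant under $(a,s)\mapsto(-a,-s)$, so we write local estimates for $s\ge0$.

### A.1 Near ties

Let $W=1+\max|Z_{ij}|$. Let $G\le G'$ be the two smallest of the $m(N-1)$ positive numbers $M_i-Z_{ij}$, and let $M_*$ be the maximum of the prompt attaining $G$.

The event $G\in I$ puts a Gaussian difference in the interval $I$. The event $G'\le u$ puts two linearly independent differences in $[0,u]$. Hence, for $p\ge0$ and $t>0$,

$$
\mathbb E[W^p;G\in I]\le C|I|,\qquad
\mathbb E[W^pe^{-tG}]\le C/t,\qquad
\mathbb E[W^pe^{-tG'}]\le C/t^2. \tag{6}
$$

Since $N^{-1}\le\pi_{ij}e^{s(M_i-Z_{ij})}\le1$, for $s\ge1$ we have

$$
|\widehat m_i-M_i|\le C/s,\qquad \widehat v_i\le Cs^{-2}e^{-sG/2}. \tag{7}
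$$

Put $\xi=1-s^+/s$ and $x=\langle a\rangle^2/s^3$. Then $|\xi|\le CxWe^{-sG/2}$, so for $p\ge0$ and $\alpha>0$,

$$
\mathbb E[W^p|\xi|^\alpha]\le Cx^\alpha/s. \tag{8}
$$

Let $\psi(u)=u^2e^u/(1+e^u)^2$. It satisfies $\int_0^\infty\psi=\pi^2/6$.

**Lemma 7 (Near-tie formula).** *Suppose $f(0)=0$ and $|f(t)-f(t')|\le L|t-t'|^\alpha$, where $0<\alpha\le1$. For $s\ge1$,*

$$
\mathbb Ef(\xi)=\frac ms\int_0^\infty\!\!\int_{\mathbb R}
f\Big(\frac{\kappa a(az-y)\psi(u)}{s^3}\Big)w(z)\,dz\,du+O(Lx^\alpha s^{-1-\alpha}).
$$

*Taking $f(t)=t$ gives (4).*

*Proof.* In the pair sums defining the $\widehat v_i$, the pair attaining $G$ contributes $s^{-2}\psi(sG)+O(s^{-2}e^{-sG'})$. Every other pair contributes $O(s^{-2}e^{-sG'/2})$. With (7), this gives

$$
\xi=\kappa s^{-3}a(aM_*-y)\psi(sG)+O\big(xWe^{-sG'/2}+xs^{-1}e^{-sG/2}\big).
$$

By (6), the error has $\alpha$th moment $O(x^\alpha s^{-1-\alpha})$.

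Let $G_1$ be the top gap of one prompt. The density of $(M_*,G)$ at $(z,g)$ is

$$
mN(N-1)\varphi(z)\varphi(z-g)\Phi_{\rm G}(z-g)^{N-2}\Pr(G_1>g)^{m-1}
=mw(z)+O(g\varphi(z)).
$$

Substitute $u=sg$. The density error contributes $O(Lx^\alpha s^{-2})$. ∎

### A.2 Shifting the labels

**Lemma 8 (Anti-concentration).**

(a) *For $a\ne0$ and $t>0$, both $\Pr(|a^+/a|\le t)$ and $\Pr(|X|\le t)$ are at most $2\sqrt{Nmt/\eta}$.*

(b) *For $|a|\ge1$, $s\ge1$ and $\alpha>0$, the density of $\xi$ on $[1/2,3/2]$ is at most $Cx^\alpha/s$.*

(c) *For fixed $L$, $\sup_s\Pr(|s^+|\le L)=O((\log|a|)^{-3/2})$ as $|a|\to\infty$.*

*Proof.* The prompt means $\bar Z_i\sim\mathcal N(0,1/N)$ are independent of the centered labels. Condition on the centered labels. This fixes $G$, $\widehat v_i$, $\widehat m_i-\bar Z_i$, $M_i-\bar Z_i$ and $\widetilde W=1+\max|Z_{ij}-\bar Z_i|\le2W$.

Both $a^+/a$ and $X$ are then quadratics in $\bar Z_1$ with leading coefficient $-\eta/m$. Such a quadratic lies in $[-t,t]$ on a set of length at most $2\sqrt{2mt/\eta}$. This proves (a).

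For $|a|\ge1$, the conditional law of $s^+$ is Gaussian with standard deviation $\sigma=\kappa a^2(\sum_i\widehat v_i^2/N)^{1/2}$, and its mean is within $C\widetilde W\sigma$ of $s$. For each $p\ge0$, its density at $t$ is therefore at most

$$
C\widetilde W^p\sigma^{p-1}|t-s|^{-p}. \tag{9}
$$

For (b), take $p=1+\alpha$ and $|t|\le s/2$. Use $\sigma\le Csxe^{-sG/2}$, average with (6), and change variables from $s^+$ to $\xi$.

For (c), let $\ell=\log|a|$. Discard the event that $\widetilde W>\ell^{1/10}$ or $G<\ell^{-2}$, which has probability $O(\ell^{-2})$. Since

$$
N^{-2}G^2e^{-sG}\le\max_i\widehat v_i\le C\widetilde W^2e^{-sG},
$$

on the remaining event we have $\log\sigma=2\ell-sG+O(\log\ell)$ and $G\le2\ell^{1/10}$.

The case $\sigma>\ell^2$ contributes $O(\ell^{-2})$, by (9) with $p=0$. The other cases require $s\ge\ell^{9/10}/2$. The case $\sigma<1$ contributes $O(s^{-2})$, by (9) with $p=2$. Finally, $1\le\sigma\le\ell^2$ confines $G$ to a deterministic interval of length $O(s^{-1}\log\ell)$. By (9) with $p=1$ and (6), it contributes $O(s^{-2}\log\ell)$. ∎

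**Lemma 9 (Accessibility).** *For $n\ge5$ and a nonempty open set $\mathcal O\subset\mathbb R^2$, the probability that $(a_n,s_n)\in\mathcal O$ is bounded away from zero over each compact set of initial states.*

*Proof.* If all labels equal $t$, then $s^+=s$ and $a^+=a-\eta at^2+\eta yt$. A suitable real $t$ sends any $a$ to $0$, and another sends $0$ to any value. The choice $t=0$ leaves the state unchanged. At $a=1$, shifting a batch of nonconstant prompts makes $s^+$ any real number.

Thus five steps reach any point: send $a$ to $0$, then to $1$, set the score, send $a$ to $0$, and send it to its target. Continuity and full support make the probability positive. It is lower semicontinuous in the initial state, which gives uniformity on compact sets. ∎

### A.3 Value control and thresholds

*Proof of Lemma 4.* Let $\varrho=(\langle a^+\rangle/\langle a\rangle)^p$. It is bounded in $L^2$ uniformly over states. For $p>0$ this follows from $\langle a^+\rangle\le CW^2\langle a\rangle$, and for $p<0$ from Lemma 8(a).

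As $|a|,s\to\infty$, $\varrho\to|X|^p$ in probability. Hence there are $L$ and $\gamma_0<1$ with $\mathbb E\varrho\le\gamma_0$ whenever $|a|,|s|>L$. Choose $L'\ge0$ so that $\mathbb E\varrho\le\gamma_0(1+L')$ at all states, and set

$$
U(a,s)=\langle a\rangle^p\big(1+L'\mathbf 1\{|s|\le L\}\big).
$$

For $|a|>L$,

$$
\frac{\mathbb EU(a^+,s^+)}{U(a,s)}\le\gamma_0+L'\,\mathbb E[\varrho;|s^+|\le L].
$$

By Cauchy–Schwarz and Lemma 8(c), the last term tends to zero uniformly in $s$ as $|a|\to\infty$. This proves the contraction. For $p>0$ we obtain $\mathbb EU(a^+,s^+)\le\gamma U(a,s)+C$ at all states, and iteration gives the moment bound. ∎

*Proof of Proposition 1.* (a) The ratio $I_-/I_+$ is the mean of $(\Phi_{\rm G}(-z)/\Phi_{\rm G}(z))^{N-2}$ under the density proportional to $z^{\theta/2}w(z)$ on $(0,\infty)$. This function is decreasing with values in $(0,1)$, and the law increases stochastically with $\theta$. So $\Gamma$ is strictly decreasing, with $\Gamma(1)>0>\Gamma(2)$.

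For $p>1$, the function $\eta\mapsto\mathbb E|X|^p$ is convex and unbounded, and it starts at $1$ with negative slope. It therefore equals $1$ at a unique $\eta^{(p)}>0$. Moreover, $\eta<\eta^{(p)}$ holds exactly when $\lambda<0$ and $\theta>p$. Since $\eta^{(2)}=2m\omega_2/\Omega$ and $\eta_+=\eta^{(\theta_*)}$, the ordering follows.

(b) Strict Jensen gives $\lambda<0$ on $(0,\eta_+]$. As $\eta\to\infty$, $\mathbb E\log^+|X|\to\infty$, while Lemma 8(a) bounds $\mathbb E\log^-|X|$. With $t=\eta^{-1/2}$ and $p_N=N\varphi\Phi_{\rm G}^{N-1}$,

$$
\lambda=\int_{\mathbb R^m}\log\big|1-|z|^2/m\big|\prod_it\,p_N(tz_i)\,dz.
$$

For complex $t$ with $|\arg t|<\pi/8$, the factor $\Phi_{\rm G}(tz_i)$ is bounded and $\varphi(tz_i)$ has Gaussian decay, locally uniformly in $t$. So the integral is analytic.

(c) There are $b_N\sim\sqrt{2\log N}$ such that all moments of $\sqrt{2\log N}(M_1-b_N)$ converge to those of the Gumbel law (Pickands, 1968). Hence $\omega_p\sim(2\log N)^{p/2}$ and $\operatorname{Var}M_1\sim\pi^2/(12\log N)$. Also,

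$$
J=\mathbb E\big[M_1^2\big(\operatorname{Var}M_1-\omega_1(M_1-\omega_1)\big)^2\big]=O(\log N).
$$

It follows that $\eta_-\sim2/\omega_2\sim1/\log N$.

Fix $\delta>0$ and let $\eta\log N\ge1+\delta$. Outside an event of probability at most $me^{-N^{\delta'}}$, for some $\delta'>0$, every $M_i^2$ exceeds $\frac{2+\delta}{1+\delta}\log N$. In that case $|X|\ge1+\delta$. Lemma 8(a) gives $\|\log^-|X|\|_2=O(\log N)$ uniformly in these $\eta$. By Cauchy–Schwarz, $\lambda>0$ for all such $\eta$ once $N$ is large. Together with (a) and (b), this proves (c). ∎

## Appendix B. Proof of the block drift

### B.1 One step

Fix $0<|q|\le q_0$ and let $f(t)=|1-t|^q-1$. For $t\ge0$, define

$$
h_0(t)=\int_{\mathbb R}f(tz)w(z)\,dz,\qquad h(t)=m\int_0^\infty h_0(\kappa t\psi(u))\,du .
$$

The possible singularity of $f$ at $1$ is integrable. Splitting at $|tz|=1/2$ gives

$$
\int|f(tz)|e^{-z^2/2}dz\le C\min\{t,t^r\},\qquad h_0(t)=-q(\omega_2-1)t+O(t^2).
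$$

A change of variables gives $th_0'(t)=-\int f(tz)(zw(z))'\,dz$. Consequently,

$$
h(t)=-qb(\omega_2-1)t+O(t^2),\qquad |h'(t)|\le C\min\{1,t^{r-1}\}. \tag{10}
$$

In particular, $h$ is $r$-Hölder. So is the clipping function $\chi(t)=\max\{-1,\min\{t,1\}\}$. Define

$$
H(a,s)=h(a^2/s^3)+qb\omega_1y\,\chi(a/s^3),\qquad
g(a,s)=\mathbb E\langle s^+\rangle^q-\langle s\rangle^q .
$$

**Lemma 10 (One-step drift).** *At every state, $\mathbb E|\langle s^+\rangle^q-\langle s\rangle^q|\le C\langle a\rangle^{2q_0}$. For large $s$, uniformly in $a$,*

$$
g(a,s)=s^{q-1}\big[H(a,s)+O(s^{-r/8}x^r)\big],\qquad |H(a,s)|\le Cx^r .
$$

*Proof.* The first claim is trivial for $q<0$. For $q>0$ it follows from $|s^+-s|\le CW^3\langle a\rangle^2$. The bound on $H$ follows from Hölder continuity.

Suppose first that $|a|\le\sqrt s$, so $x\le s^{-2}$. We have

$$
\max\{|1-\xi|,1/s\}^q-1=-q\xi+O(s^{q_0}\xi^2).
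$$

Then (4), (8) and (10) give $s^{1-q}g=H+O(x/s)$.

Now suppose $|a|>\sqrt s$. Put $\delta=s^{-r/4}$ and $f_\delta(t)=\max\{|1-t|,\delta\}^q-1$. Its $r$-Hölder constant is at most $C\delta^{q-r}\le Cs^{3r/8}$. We pass from $s^{1-q}g$ to $H$ in five steps, each with error $O(s^{-r/8}x^r)$.

1. Replace $s^{1-q}g$ by $s\,\mathbb Ef_\delta(\xi)$. By Lemma 8(b), the error is at most $Cx^r\int_{-\delta}^{\delta}|u|^{-q_0}du\le Cx^r\delta^{1/2}$.
2. Apply Lemma 7 with $\alpha=r$. The error is $O(s^{3r/8-r}x^r)$.
3. Replace $a(az-y)$ by $a^2z$. The error is at most $Cs^{3r/8}(|a|/s^3)^r$, and $(|a|/s^3)^r\le s^{-r/2}x^r$.
4. Replace $f_\delta$ by $f$. For $t>0$, we have $\int|f-f_\delta|(tz)w(z)\,dz\le C\delta^{1/2}t^{-1}\sup_{z\ge1/(2t)}w(z)\le C\delta^{1/2}t^r$. Integrate this over $u$ with $t=\kappa x\psi(u)$.
5. Add the term containing $\chi$, which is at most $C(|a|/s^3)^r$ in absolute value. ∎

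### B.2 One block

*Proof of Proposition 5.* Let $s_0=S$ be large. Run a stationary copy $\bar a_k$ of (2) with the same batches and an independent initial value, which we include in $\mathcal F_0$. It satisfies the same conditional moment bounds as in Lemma 4.

Call a step a *jump* if $|s_{k+1}-s_k|>n^{-2}|s_k|$, and let $T$ be the time at which the first jump ends. Any run of at most $2n$ steps without a jump multiplies the score by $1+O(1/n)$.

**Three moment bounds.** We claim that

$$
\mathbb E[\langle a_k\rangle^{2r};\tau>k]\le C\gamma^{k-n}\qquad(k\ge n), \tag{11}
$$

$$
\mathbb E[\langle a_k\rangle^{2r}+\langle\bar a_k\rangle^{2r};T\le k]\le Cn/S\qquad(k\le2n), \tag{12}
$$

$$
\mathbb E[|a_k-\bar a_k|^{2r};T>k]\le C(\gamma^k+S^{-2r})\qquad(k\le2n). \tag{13}
$$

Bound (11) follows by iterating the contraction in Lemma 4.

For (12), choose $0<\alpha<\rho-r$. The indicator of $T=j+1$ is at most $\mathbf 1\{T>j\}(n^2|\xi_j|)^\alpha$. One step multiplies $\langle a\rangle$ and $\langle\bar a\rangle$ by at most $CW^2$. Both chains have bounded moments of order $2r+2\alpha<\theta$, so (8) gives

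$$
\mathbb E[\langle a_{j+1}\rangle^{2r}+\langle\bar a_{j+1}\rangle^{2r};T=j+1]\le CS^{-1}(n^2S^{-3})^\alpha\le C/S .
$$

Propagate to time $k$ by the conditional moment bounds, and sum over $j<k$.

For (13), on $\{T>k\}$ estimate (7) gives

$$
|a_{k+1}-\bar a_{k+1}|\le|X_k||a_k-\bar a_k|+CW_k\langle a_k\rangle/S .
$$

Now iterate, using $\mathbb E|X|^{2r}<1$. Use subadditivity if $2r\le1$ and Minkowski's inequality otherwise.

**Bad blocks.** Let $\mathcal B$ be the event that $\tau>2n$, or that the block contains at least two jumps, or that it contains a jump ending at $|s|\le S^{0.9}$.

Before time $T$, the conditional probability of landing in $[-S^{0.9},S^{0.9}]$ is at most $CS^{-0.1}S^{-1-3r}\langle a_k\rangle^{2r}$. This follows from Lemma 8(b) if $|a_k|\ge1$, and from (8) with $\alpha=2$ otherwise.

If the first jump lands outside that interval, then $|s_k|\ge S^{0.9}/2$ until the second jump or time $2n$. By (8), each such step is a jump with conditional probability at most $Cn^2S^{-0.9(1+3r)}\langle a_k\rangle^{2r}$. Using (11), (12) and $1+3r\ge D-0.003$, we obtain

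$$
\Pr(\mathcal B)\le C\big(\gamma^n+nS^{-1.1-3r}+n^4S^{-1-0.9(1+3r)}\big)\le CS^{-D-0.08}. \tag{14}
$$

**Summing the drift.** Lemma 10 and (11) justify the identity

$$
\mathbb E\langle s_\tau\rangle^q-S^q=\sum_{k\ge0}\mathbb E[g(a_k,s_k);k<\tau].
$$

Put $u_S=S^{q-1-3r}$. Each of the following parts of the sum is $O(u_S)$.

- The terms $k>2n$ total $O(\gamma^n)$, by (11).
- The terms with $T\le k\le2n$ on $\mathcal B$ total at most $Cn\Pr(\mathcal B)^{0.995}\le CS^{-D-0.04}$, by Hölder's inequality.
- The terms with $T\le k\le2n$ off $\mathcal B$ total at most $Cn^2S^{-1}S^{0.9(q-1-3r)}$, by Lemma 10 and (12).
- The terms with $n\le k\le2n$ and $k<T$ total $O(u_S)$, by Lemma 10 and (11).

It remains to treat $k<n$ on $\{T>k\}$. There, Lemma 10 and Hölder continuity give

$$
|g(a_k,s_k)-S^{q-1}H(\bar a_k,S)|
\le Cu_S\Big[n^{-r}\langle a_k\rangle^{2r}+|a_k-\bar a_k|^r\big(\langle a_k\rangle+\langle\bar a_k\rangle\big)^r\Big].
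$$

By (13) and Cauchy–Schwarz, these errors total $O(u_Sn^{1-r})$. By (12), removing the restriction $T>k$ from the $H$ terms costs $O(u_Sn^2/S)$. Since $3(\rho-r)<r/100$, we have $u_Sn^{-r}=o(S^{q-D})$. Therefore

$$
\mathbb E\langle s_\tau\rangle^q-S^q=nS^{q-D}\big[S^{3\rho}\,\mathbb EH(\bar a,S)+o(1)\big].
$$

**The stationary average.** If $\theta>2$, then (10) and dominated convergence give the limit $qb\Delta$.

If $\theta=2$, choose $t_0>0$ with $-h(t)/q\ge t/C$ on $[0,t_0]$. By (3), $\mathbb E[\bar a^2;\bar a^2\le t_0S^3]\to\infty$. The event $\bar a^2>t_0S^3$ contributes $O(S^{-3})$ to $\mathbb Eh(\bar a^2/S^3)$, by (3) and $r<1$. The $\chi$ term also has mean $O(S^{-3})$. The limit is thus $-\operatorname{sgn}(q)\infty$.

If $\theta<2$, the $\chi$ term has mean $O(S^{-3p})$ for any $\rho<p<\min\{1,\theta\}$, so it is negligible. Since $r<\rho<1$, dominated convergence with (3) and (10) gives

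$$
S^{3\rho}\,\mathbb Eh(\bar a^2/S^3)=\int_0^\infty h'(t)S^{3\rho}\Pr(\bar a^2>tS^3)\,dt
\longrightarrow K\rho\int_0^\infty h(t)t^{-1-\rho}dt .
$$

Fubini's theorem and scaling give the stated formula, with $K_1=K\rho m\kappa^\rho\int_0^\infty\psi^\rho$.

Finally, differentiate at $q=0$ and use the classical integrals

$$
\int_0^\infty\frac{\log|1-t|}{t^{1+\rho}}\,dt=\frac{\pi\cot\pi\rho}\rho,\qquad
\int_0^\infty\frac{\log(1+t)}{t^{1+\rho}}\,dt=\frac\pi{\rho\sin\pi\rho}.
$$

This gives $\Xi'(0)=K_1\pi I_+(\theta)\Gamma(\theta)/(\rho\sin\pi\rho)$. ∎

## Appendix C. Proof of the phase diagram

We use three standard facts.

- **Conditional Borel–Cantelli.** Up to a null set, events $E_j\in\mathcal F_{j+1}$ occur infinitely often exactly when $\sum_j\Pr(E_j\mid\mathcal F_j)=\infty$.
- **Robbins–Siegmund (1971).** Suppose nonnegative adapted sequences satisfy $\mathbb E[\mathcal V_{j+1}\mid\mathcal F_j]\le(1+\alpha_j)\mathcal V_j+\beta_j-\zeta_j$. Almost surely on $\{\sum(\alpha_j+\beta_j)<\infty\}$, the sequence $\mathcal V_j$ has a finite limit and $\sum\zeta_j<\infty$.
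- **Chow's strong law** (Hall and Heyde, 1980, Theorem 2.18). Let $\zeta_j$ be $\mathcal F_{j+1}$-measurable and $1\le p\le2$. Almost surely on $\{\sum j^{-p}\mathbb E[|\zeta_j|^p\mid\mathcal F_j]<\infty\}$, we have $\sum_{j<k}(\zeta_j-\mathbb E[\zeta_j\mid\mathcal F_j])=o(k)$.

*Proof of Theorem 2.* Assume first that $\lambda<0$. The moment bound is part of Lemma 4. The same lemma shows that the first time $\tau_0$ with $|a_k|\le R$ is almost surely finite. Run consecutive blocks from there, with endpoints $\tau_j$ and nominal lengths $n_j$. Put

$$
S_j=\langle s_{\tau_j}\rangle,\qquad t_j=1+\sum_{i<j}n_i,\qquad
\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{\tau_j}].
$$

Apply Lemma 9 and conditional Borel–Cantelli to a countable base of open sets. Almost surely on $\{\liminf S_j<\infty\}$, the chain visits every nonempty open set infinitely often. On the same event, the block endpoints visit every nonempty open subset of $\{|a|<R\}$ infinitely often.

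The drift inequalities below hold when $S_j$ exceeds a constant $S_*$, which may depend on $q$. We apply Robbins–Siegmund only on $\{S_j\to\infty\}$, where the finitely many other indices can be absorbed into $\beta_j$.

**Recovery.** In case (ii), either $\theta>2$ and $\Delta<0$, or $\theta_*<\theta\le2$. Proposition 5 gives a small $q>0$ with $\mathbb E_jS_{j+1}^q\le S_j^q$ for $S_j\ge S_*$. By Robbins–Siegmund, the event $S_j\to\infty$ is null. This proves (ii).

**Transience.** In case (i), $\theta>2$ and $\Delta>0$. In case (iii), $\theta<\theta_*$. In both cases, for each sufficiently small $q>0$ and for $S_j\ge S_*$, Proposition 5 gives

$$
\mathbb E_jS_{j+1}^{-q}\le S_j^{-q}\big(1-C^{-1}n_jS_j^{-D}\big),\qquad
\mathbb E_jS_{j+1}^{q}\le S_j^{q}\big(1+Cn_jS_j^{-D}\big). \tag{15}
$$

By optional stopping, from $S_j\ge2S_*$ the endpoints never fall below $S_*$ with conditional probability at least $1-2^{-q}$. So almost surely they do not visit both regions infinitely often. They would do so on $\{\liminf S_j<\infty\}$, hence $S_j\to\infty$ almost surely.

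Robbins–Siegmund and the first inequality in (15) now give

$$
\sum_jn_jS_j^{-D-\delta}<\infty\qquad\text{for every }\delta>0. \tag{16}
$$

**The growth exponent.** Note that $\sum_jn_jt_{j+1}^{-1-\delta}<\infty$ for every $\delta>0$.

For the upper bound, take $\nu>\nu'>1/D$. The conditional increment of $(S_j/t_j^\nu)^q$ is at most $Cn_jS_j^{q-D}t_{j+1}^{-\nu q}$. If $S_j\ge t_{j+1}^{\nu'}$, this is at most $Cn_jt_{j+1}^{-\nu'D}$. Otherwise it is at most $Cn_jS_j^{-D-q(\nu/\nu'-1)}$. Both bounds are summable, so $S_j=O(t_j^\nu)$. In particular, $n_j=O(t_j)$.

For the lower bound, take $0<\nu<1/D$ and $\mathcal V_j=(t_j^\nu/S_j)^q$. Then

$$
\mathbb E_j\mathcal V_{j+1}\le\mathcal V_j\big(1-C^{-1}n_jS_j^{-D}\big)(1+n_j/t_j).
$$

The right side exceeds $\mathcal V_j$ only if $S_j^D>t_j/C$. In that case the excess is $O(n_jt_j^{-1-q(1/D-\nu)})$, which is summable. Hence $t_j^\nu=O(S_j)$, and $\log S_j/\log t_j\to1/D$.

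By (14) and (16), only finitely many blocks are bad. Every later block has length between $n_j$ and $2n_j$. Within it, $|s_k|$ stays within a factor two of $S_j$ or of $S_{j+1}$. Therefore

$$
\frac{\log|s_k|}{\log k}\longrightarrow\frac1D . \tag{17}
$$

This is the exponent claimed in (iii).

**Sign changes in (iii).** We have $\sum n_jS_j^{-D}=\infty$ almost surely. Otherwise the second inequality in (15) and Robbins–Siegmund would make $S_j$ converge. It therefore suffices to show that a block started at a large score $S$ contains a sign change with probability at least $nS^{-D}/C$.

Use the coupling from Appendix B. For $n/2\le k<n$, estimates (3), (12) and (13) give

$$
\Pr(T>k,\ |a_k|\ge S^{3/2})
\ge\Pr(|\bar a|\ge2S^{3/2})-CS^{-3r}\big(n/S+\gamma^k+S^{-2r}\big)\ge S^{-3\rho}/C .
$$

Fix a large constant $L$. Given this event, with probability at least $1/(CS)$ the next batch has all labels above $L$ and has top gap in $[1/s_k,2/s_k]$ in its first prompt. Every summand in the score update (1) is then nonnegative, and $\widehat v_1\ge(eNs_k)^{-2}$. Hence

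$$
\xi_k\ge\kappa(L-y)(eN)^{-2}a_k^2/s_k^3>1
$$

if $L$ is large enough. So $T=k+1$ and $s_{k+1}<0$. These events are disjoint for different $k$, and summing their probabilities completes (iii).

**The constant in (i).** Choose $1<p<\min\{2,\theta/2\}$. By Lemma 4, $\sum k^{-1-\delta}\langle a_k\rangle^{2p}<\infty$ almost surely for every $\delta>0$. By (17), $|s_k|=k^{1/4+o(1)}$. Set $\xi_k=0$ at the finitely many times with $|s_k|<1$.

For small $\delta>0$, estimate (8) gives $\sum k^\delta\mathbb E[|\xi_k|^p\mid\mathcal F_k]<\infty$, and hence $\sum k^\delta|\xi_k|^p<\infty$. Thus $\xi_k\to0$ and the sign stabilizes. By symmetry, we work on $\{s_k\to+\infty\}$.

We have $s_{k+1}^4-s_k^4=-4s_k^4\xi_k+O(s_k^4|\xi_k|^p)$ and $s_k^4/k=k^{o(1)}$. Kronecker's lemma handles the error term, and Chow's law handles the main term. With (4), this gives

$$
\frac{s_k^4}k=4b\big[\omega_1y\,u_k-(\omega_2-1)v_k\big]+o(1+v_k),\qquad
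u_k=\frac1k\sum_{j<k}a_j,\quad v_k=\frac1k\sum_{j<k}a_j^2 .
$$

Next apply Chow's law to $a_{j+1}$ and $a_{j+1}^2$. Using (7) and $a_k^2=o(k)$, we find

$$
u_k=u_k\mathbb EX+\mathbb EY+o(1+v_k),
$$

$$
v_k=v_k\mathbb EX^2+2u_k\mathbb E[XY]+\mathbb EY^2+o(1+v_k).
$$

Since $\mathbb EX^2<1$ and $u_k^2\le v_k$, the second equation shows that $v_k$ is bounded. The limiting equations are those of the stationary moments, so

$$
u_k\to\mathbb E\bar a,\qquad v_k\to\mathbb E\bar a^2. \tag{18}
$$

Hence $s_k^4/k\to4b\Delta$, which is (i).

**Divergence.** Now let $\lambda>0$. By Lemma 8(a), $\mathbb E|X|^p$ is finite near $p=0$, where its derivative is $\lambda$. Choose $p\in(-1/4,0)$ with $\mathbb E|X|^p<1$, and take $U,R,\gamma$ from Lemma 4.

The process $\gamma^{-k}U(a_k,s_k)$, stopped on entering $\{|a|\le R\}$, is a nonnegative supermartingale. For large $R'$, a chain started with $|a|>R'$ therefore avoids that set forever with probability at least $1/2$. On this event the supermartingale is almost surely bounded, so $\liminf k^{-1}\log|a_k|>0$.

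If $0\le a\le R'$ and all labels are below $-2R'/(\eta y)$, then $a^+<-R'$ whatever the score. The case $-R'\le a<0$ is symmetric. The shift-invariant event $\{\liminf k^{-1}\log|a_k|>0\}$ thus has probability bounded away from zero over all initial states. By Lévy's zero–one law, it has probability one.

Lemma 8(c) and conditional Borel–Cantelli then give $|s_k|\to\infty$. The increments of $\log\langle a_k\rangle$ have uniformly bounded conditional second moments, by Lemma 8(a) and $\langle a^+\rangle\le CW^2\langle a\rangle$. Their conditional means tend to $\lambda$. Chow's law completes (iv). ∎

*Proof of Corollary 3.* On $\{s_k\to+\infty\}$, estimate (7) gives

$$
2\mathcal R(a_k,s_k)=\omega_2a_k^2-2\omega_1ya_k+y^2+o(\langle a_k\rangle^2).
$$

Average and apply (18). The other sign is symmetric. Finally, $1-\omega_1^2/\omega_2=\operatorname{Var}M_1/\omega_2$, whose asymptotics were given in the proof of Proposition 1. ∎

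## Appendix D. Proof of ambient recurrence

*Proof of Proposition 6.* In this proof, constants are independent of $\eta\le1$. For $s\ne0$, put $e=s/|s|$ and $P=|a|^2-(a^\top e)^2$. Put $P=0$ at $s=0$, and let $W=1+\max|z_{ij}|$.

**The value row.** The mean of a prompt is independent of its centered tokens, so $\mathbb E(a^\top\widehat M_i)^2\ge a^\top\Sigma a/N$ at every score. Hence

$$
\mathbb E[a^\top(a^+-a)]\le-\frac\eta2\big(a^\top\Sigma a/N-y^2\big).
$$

Since $|a^+-a|\le C\eta W^2\langle a\rangle$, Taylor expansion gives, for small $\eta$,

$$
\mathbb E|a^+|^{12}\le(1-\eta/C)|a|^{12}+C\eta. \tag{19}
$$

**The score.** Write

$$
\Lambda=|s^+|^2-|s|^2=-2\kappa\sum_i\varepsilon_is^\top\widehat C_ia+\kappa^2\Big|\sum_i\varepsilon_i\widehat C_ia\Big|^2 .
$$

Suppose $t=|\Sigma^{1/2}s|\ge1$, and put $Z_{ij}=s^\top z_{ij}/t$. Gaussian regression gives $a^\top z_{ij}=\alpha Z_{ij}+\zeta_{ij}$, where $|\alpha|\le C|a|$. The $\zeta_{ij}$ are independent of the $Z_{ij}$ and have variance $\sigma^2\ge P/C$. Using the scalar weights at score $t$, we obtain

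$$
\mathbb E\varepsilon_i^2=\mathbb E(\alpha\widehat m_i-y)^2+\sigma^2\,\mathbb E\sum_j\pi_{ij}^2,\qquad
2\,\mathbb E[\varepsilon_is^\top\widehat C_ia]=t\,\partial_t\mathbb E\varepsilon_i^2 .
$$

By (6) and (7), $t\partial_t$ of the first summand is $O(\langle a\rangle^2t^{-2})$. For the second,

$$
t\,\partial_t\sum_j\pi_{ij}^2=2t\sum_{j<l}\pi_{ij}\pi_{il}(\pi_{ij}-\pi_{il})(Z_{ij}-Z_{il}).
$$

Every term is nonnegative. The right side is at least $1/C$ when the top gap lies in $[1/t,2/t]$, so its mean is at least $1/(Ct)$.

The pair formula for a covariance also gives

$$
|\widehat C_ia|\le CW^2e^{-tG/2}\big(\sqrt P+|a|/t\big),\qquad |\widehat C_is|\le CWe^{-tG/2}.
$$

Combining these estimates with (6), which holds equally for the present $W$, we find

$$
|s|\,\mathbb E\Lambda\le-\frac{\eta P}C+C\eta^2P\langle a\rangle^2+\frac{C\langle a\rangle^4}{\langle s\rangle},\qquad
\mathbb E|\Lambda|^{3/2}\le\frac{C\langle a\rangle^6}{\langle s\rangle}.
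$$

For $t<1$, both bounds follow from $|\Lambda|\le CW^6\langle a\rangle^4$.

Next use $|s^+|^3-|s|^3\le\frac32|s|\Lambda+C|\Lambda|^{3/2}$. Splitting at $\langle a\rangle^2=\eta^{-1/2}$ shows that $P\langle a\rangle^2\le\eta^{-1/2}P+\eta^2\langle a\rangle^{12}$. So there is $\delta>0$ such that, for small $\eta$,

$$
\mathbb E|s^+|^3-|s|^3\le-\delta\eta P+C\eta^4\langle a\rangle^{12}+C\langle a\rangle^6/\langle s\rangle. \tag{20}
$$

**A Lyapunov function.** For a large constant $L$, set

$$
\mathcal V=|s|^3+L\eta^3|a|^{12}+\delta\eta\big(1-\min\{P,1\}\big)\ge0 .
$$

By (19) and (20), for some $C_1\ge1$,

$$
\mathbb E\mathcal V^+-\mathcal V\le-\delta\eta\,\mathbb E\min\{P^+,1\}-2\eta^4\langle a\rangle^{12}+C_1\eta^4+C\langle a\rangle^6/\langle s\rangle .
$$

Let $R_1=C_1^{1/12}$. For $|a|\ge R_1$, the right side is at most $-\eta^4/2$ outside a compact set.

For $|a|\le R_1$, choose a unit vector $u\perp e$ with $u^\top a\ge0$. This is where $d\ge2$ is used. Put $\beta=y/(3R_1)$. With probability at least $1/C$, all tokens lie within $\beta/2$ of $\beta u$. Then $\varepsilon_i\le-y/2$ and $u^\top\widehat M_i\ge\beta/2$, so $u^\top a^+\ge\eta y\beta/4$. On the same event, the direction of the score changes by $O(1/|s|)$.

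Hence $\mathbb E\min\{P^+,1\}\ge\eta^2/C$ once $|s|$ is large. The resulting term $-\delta\eta^3/C$ dominates $C_1\eta^4$ for small $\eta$.

Thus $\mathbb E\mathcal V^+-\mathcal V\le-\eta^4/2$ outside a compact set. Optional stopping bounds the expected hitting time of that set by $2\mathcal V(a_0,s_0)/\eta^4$. By the Markov property, the set is visited infinitely often. ∎
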